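\documentclass[12pt]{article}

\usepackage[top=30mm, bottom=30mm, left=30mm, right=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage{hyperref}

\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\Esp}{\mathcal{E}_{\mathrm{sp}}}
\newcommand{\qa}{q_{\mathrm{AMP}}}
\newcommand{\oo}{\mathrm{o}}

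\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Degree lower bounds and subexponential algorithms for growing-rank matrix factorization\\ with symmetric bounded priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of denoising in the spiked Wigner model when the rank $M$ grows with the size $N$. The signal-to-noise ratio is fixed, and the factor has i.i.d.\ entries from a fixed symmetric bounded prior whose first non-Gaussian moment has order $k$. Set $D_*=M\min\{1,M/N\}^{2/(k-2)}$. When $M\gg N^{2/k}$ and $M/N$ has a finite limit, we prove that polynomial estimators of degree at most $cD_*$ do not asymptotically improve on eigenvalue shrinkage. Conversely, above the spectral threshold and for every $\varepsilon>0$, an algorithm running in time $N^C\exp(C\min\{M,D_*\ln^3N\})$ comes within $\varepsilon$ of the strictly smaller error of rank-one approximate message passing, at all ranks up to a small constant times $N$. The degree bound and the logarithm of the running time therefore agree, up to logarithmic factors, from rank $N^{2/k}$ to small extensive rank, where both are of order $N$. The lower bound comes from inverting the map from couplings to correlations of a spin system on a complex domain whose radius does not depend on the dimension.
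\end{abstract}

\section{Introduction}\label{s1}

A noisy copy of a product $\bX\bX^\intercal$ can be cleaned in two ways. One may keep its eigenvectors and correct its eigenvalues. Or one may look for the columns of $\bX$ and exploit the law of their entries, as is done in synchronization, sparse principal component analysis, and community detection. The second approach is more accurate, and at rank one it costs little more than the first. This paper asks what it costs when the rank grows with the dimension.

We work with the \textit{spiked Wigner model}
\begin{equation}\label{model}
\bY=\sqrt{\frac{\lambda}{N}}\bX\bX^\intercal+\bZ,
\end{equation}
where $\bX\in\R^{N\times M}$ has i.i.d.\ entries of law $\pP_X$ and $\lambda>0$ is the signal-to-noise ratio (SNR). The noise $\bZ$ is symmetric and independent of $\bX$, with independent $\cN(0,1)$ entries above the diagonal and $\cN(0,2)$ entries on it. The statistician knows $\pP_X,\lambda,M$, and an estimator $\widehat\bG(\bY)$ is judged by its mean-square error
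\begin{equation*}
\mathrm{MSE}(\widehat\bG):=\frac{1}{N^2M}\E\lVert\bX\bX^\intercal-\widehat\bG\rVert_{\mathrm F}^2.
\end{equation*}
Following \cite{SW22}, we write $\mathrm{MMSE}^{\le D}$ for the infimum of this error over estimators whose entries are polynomials of degree at most $D$ in those of $\bY$. Degree $D$ is the usual proxy for running time $e^{D}$, up to logarithmic factors in the exponent \cite{KWB}. This correspondence is a heuristic with known exceptions \cite{BHJK}, and our lower bounds are statements about polynomials only.

At rank one, the Bayes error is known \cite{BDM,LM}. Approximate message passing (AMP) attains it outside of hard phases \cite{MV}, and AMP is optimal among polynomials of degree $\oo(N)$ when its fixed point is stable \cite{FJSW}; see also \cite{MW,SoW}. Growing ranks were considered in \cite{Reeves}. Barbier, Ko, and Rahman \cite{BKR} proved, under regularity hypotheses on the prior, that the rank-one Bayes error persists for $M=\oo(\sqrt{\ln N})$, and conjectured that it does so for all $M=\oo(N)$. The prediction goes back to Pourkamali, Barbier, and Macris \cite{PBM}. They also conjectured that, in the absence of a rank-one hard phase, an efficient algorithm attains this error at every rank $N^\beta$ with $\beta<1$.

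At extensive rank $M=\Theta(N)$, expectations are quite different. There, Barbier, Camilli, Ko, and Okajima \cite{BCKO} gave numerical and heuristic evidence for a phase in which eigenvalue shrinkage \cite{BABP,MKMZ} is suboptimal but hard to improve upon, and Semerjian \cite{Semerjian} argued that polynomials of bounded degree do not improve upon it. We know of no rigorous account of how one picture turns into the other. The growing-rank hardness result of \cite{Li} concerns weak recovery for $\lambda<1$ and $M=N^{\oo(1)}$.

We give such an account for symmetric bounded priors of unit variance. Let $k$ be the smallest order at which the moments of $\pP_X$ and $\cN(0,1)$ differ, and define
\begin{equation}\label{Dstar}
D_*:=M\min\{1,M/N\}^{2/(k-2)}.
\end{equation}
We show that when $D_*\to\infty$ and $M/N$ has a finite limit, polynomials of degree $cD_*$ do no better than eigenvalue shrinkage. For $\lambda>1$ and $M/N$ small, we give an algorithm that does strictly better, and approaches the rank-one AMP error, in time $N^{\mathrm O(1)}\exp(\mathrm O(D_*\ln^3N))$. For the Rademacher prior and $M=N^\beta$ with $1/2<\beta<1$, both bounds have the exponent $N^{2\beta-1+\oo(1)}$. At small extensive rank, degree $cN$ fails and time $e^{\mathrm O(N)}$ succeeds, although the posterior is a measure on $\Theta(N^2)$ variables.

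The source of this cost can be seen in the proof of \cite{BKR}, where a weak side channel observing $\bX$ makes the overlap matrix concentrate. That channel has no effect on the limiting free entropy, but it singles out a basis of $\R^M$. An algorithm must find this basis by itself. The data are unchanged when $\bX$ is multiplied on the right by an orthogonal matrix, so only the non-Gaussian moments of the prior can reveal it. This resembles independent component analysis (ICA). For $k=4$, Auddy and Yuan \cite{AY} gave low-degree evidence and an algorithm showing that efficient ICA takes about $M^2$ samples; see \cite{DH} for a single non-Gaussian direction and general $k$. Those lower bounds do not apply here, since we need the exact estimation error in a regime where it is already nontrivial.

Our main technical contribution is the lower bound. We use that polynomials of $\bX\bX^\intercal$ are generated by $M$ independent copies of a pairwise spin system, and we parametrize this system by its correlations instead of its couplings. This change of variables is classical in physics \cite{DM,SM}. It removes every diagram with an internal vertex of degree less than $k$, and we show that it is analytic on a domain large enough to control the remaining diagrams up to order $cD_*$. As in \cite{SW22,SoW}, the resulting bound is ultimately an application of Bessel's inequality. The algorithm combines the Kikuchi method for tensor PCA \cite{WEM,Hastings}, with a truncation that makes it work for empirical cumulants, and rounding by Gaussian contractions \cite{MSS,SS}.

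\section{Setting and main results}\label{s2}

\subsection{The two benchmark errors and the tradeoff between them}\label{s2.1}

We write $\bX_\mu$ for the $\mu$th column of $\bX$ and set
\begin{equation*}
\bG:=\bX\bX^\intercal,\qquad \bS:=\bG/N,\qquad \bW:=\bZ/\sqrt N,\qquad \bA:=\bY/\sqrt N=\sqrt\lambda\bS+\bW.
\end{equation*}
Euclidean and operator norms are denoted by $|\cdot|$ and $\lVert\cdot\rVert$. For a random scalar or matrix $f$, we put $\lVert f\rVert_2:=(\E\lVert f\rVert_{\mathrm F}^2)^{1/2}$. Limits are taken along arbitrary sequences of pairs $(N,M)$ with $N\to\infty$. Constants $c,C$ never depend on $N,M$.

The first benchmark is the error of eigenvalue shrinkage when $M/N\to\alpha$:
\begin{equation}\label{Esp}
\Esp(\alpha,\lambda):=\begin{dcases}1-(1-1/\lambda)_+^2,&\alpha=0,\\ \frac{1}{\alpha\lambda}\Big(1-\frac{4\pi^2}{3}\int\rho(x)^3\,\de x\Big),&\alpha>0.\end{dcases}
\end{equation}
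Here, $\rho$ is the limiting spectral density of $\bA$, the free convolution of a dilated Marchenko--Pastur law and the semicircle law. The value \eqref{Esp} does not depend on the prior, and spectral estimators attain it \cite{Huang,MKMZ,PBM}; see Remark \ref{attained}.

The second benchmark does depend on the prior. For $s\ge0$ and independent $x_0\sim\pP_X$ and $z\sim\cN(0,1)$, let
\begin{equation*}
g_s(h):=\frac{\int xe^{hx-sx^2/2}\,\de\pP_X(x)}{\int e^{hx-sx^2/2}\,\de\pP_X(x)},\qquad \psi(s):=\E[x_0\,g_s(sx_0+\sqrt s z)].
\end{equation*}
For $\lambda>1$, let $\qa(\lambda)$ be the smallest positive solution of $q=\psi(\lambda q)$. The rank-one AMP error is $1-\qa(\lambda)^2$.

\begin{theorem}[The cost of improving on eigenvalue shrinkage]\label{main}
Assume the following hypotheses:
\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*)]
\item\label{H1} The entries of $\bX$ are i.i.d., and their law $\pP_X$ does not depend on $N$.
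\item\label{H2} The law $\pP_X$ is symmetric, has unit variance, and is supported in $[-K,K]$.
\item\label{H3} The SNR $\lambda>0$ is fixed and $M/N\to\alpha\in[0,\infty)$.
\end{enumerate}
Then, with $D_*$ as in \eqref{Dstar}, the following hold.
\begin{enumerate}[label=\upshape(\roman*)]
\item There is $c>0$, depending only on $\pP_X$, such that if $M/N^{2/k}\to\infty$, then
\begin{equation*}
\liminf_{N\to\infty}\mathrm{MMSE}^{\le cD_*}\ge\Esp(\alpha,\lambda).
\end{equation*}
\item Let $\lambda>1$ and $\varepsilon>0$. There are $\alpha_0,C>0$, depending only on $\pP_X,\lambda,\varepsilon$, and a randomized algorithm with running time at most
\begin{equation}\label{time}
N^C\exp\big(C\min\{M,D_*\ln^3N\}\big)
\end{equation}
whose output satisfies, whenever $\alpha<\alpha_0$,
\begin{equation*}
\limsup_{N\to\infty}\mathrm{MSE}(\widehat\bG)\le1-\qa(\lambda)^2+\varepsilon.
\end{equation*}
\item For $\lambda>1$, we have $1-\qa(\lambda)^2<\Esp(0,\lambda)\le\liminf_{\alpha\downarrow0}\Esp(\alpha,\lambda)$.
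\end{enumerate}
\end{theorem}

Some comments on the hypotheses and the scope are in order.
\begin{enumerate}
\item Under \ref{H2}, $k$ is finite, even, and at least $4$, and the $k$th cumulant $\kappa_k$ of $\pP_X$ is nonzero. The Rademacher and uniform priors have $k=4$. The condition $M/N^{2/k}\to\infty$ is equivalent to $D_*\to\infty$.
\item Symmetry is essential to our proof of Lemma \ref{analytic}. We make no claim for asymmetric priors. We need no assumption on the number of phase transitions.
\item Part (i) covers every $\alpha$, whereas part (ii) covers small $\alpha$ only. The algorithm is not itself a polynomial, so the two parts match in the sense of the correspondence between degree and time recalled above.
\item When $q=\psi(\lambda q)$ has one positive solution, as for the Rademacher prior \cite{DAM}, $1-\qa^2$ is the rank-one Bayes error. Part (ii) then attains the value conjectured in \cite{BKR} at every sublinear rank. We do not prove that no estimator does better.
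\item Time counts arithmetic operations. Drawing a Gaussian variable or evaluating one of finitely many functions $g_s$ has unit cost. Spectral decompositions, and semidefinite programs solved to additive error $1/N$, have cost polynomial in their size and in $N$.
\end{enumerate}

\subsection{Low-degree polynomials of a Gram matrix}\label{s2.2}

Part (i) rests on a statement that does not involve the noise. For a row $i$ and columns $\mu\ne\mu'$, let
\begin{equation*}
\cL_i^{\mu\mu'}:=X_{i\mu}\frac{\partial}{\partial X_{i\mu'}}-X_{i\mu'}\frac{\partial}{\partial X_{i\mu}}
\end{equation*}
generate the rotations of that row in the corresponding plane. For a Gaussian prior, $\E\cL_i^{\mu\mu'}h=0$ for every polynomial $h(\bX)$. The next result says that the instance of this identity that we need remains approximately true for our priors.

\begin{theorem}[Approximate rotation invariance]\label{gram}
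Assume \ref{H1} and \ref{H2}. There are $c_0,C>0$, depending only on $\pP_X$, such that for all $N\ge4$, $M\ge2$, $i\ne j$, and every polynomial $F$ of degree at most $c_0D_*$ in the entries of $\bG$,
\begin{equation*}
\big|\E\cL_i^{12}(X_{i2}X_{j1}F)\big|+\big|\E[X_{11}X_{21}X_{31}X_{41}F]\big|\le CM^{-1/2}D_*^{-1/4}\lVert F\rVert_2.
\end{equation*}
\end{theorem}

\begin{remark}[Factorization without noise]
The variable $M^{-1/2}\sum_\mu X_{1\mu}X_{2\mu}X_{3\mu}X_{4\mu}$ has unit variance and is determined by the columns of $\bX$ up to signs and order. By the second term in Theorem \ref{gram}, its correlation with any polynomial of degree $c_0D_*$ in the exact Gram matrix is at most $CD_*^{-1/4}$.
\end{remark}

For a rotationally invariant prior, the posterior mean of $\bS$ commutes with $\bY$, which is why eigenvalue shrinkage is optimal \cite{BABP}. Theorem \ref{gram} gives a low-degree version of this fact for the commutator $[\bA,\bS]=\bA\bS-\bS\bA$.

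\begin{proposition}[The commutator cannot be estimated]\label{comm}
Assume \ref{H1}--\ref{H3} and $D_*\to\infty$. For large $N$ and every $N\times N$ matrix $f$ of polynomials of degree at most $c_0D_*$ in $\bY$,
\begin{equation*}
\big|\E\langle[\bA,\bS],f\rangle\big|\le C\sqrt M\,D_*^{-1/4}\lVert f\rVert_2.
\end{equation*}
\end{proposition}

Both results are proved in Section \ref{s3}. We deduce part (i) in \S\ref{s5.1}.

\subsection{Finding the basis in subexponential time}\label{s2.3}

Projecting held-out rows of $\bY$ onto leading eigenvectors produces samples of a noisy ICA model. The expensive step of our algorithm is to unmix them.

\begin{theorem}[Unmixing]\label{ica}
Assume \ref{H1}, \ref{H2}, and $M=\oo(N)$. Fix $b,\tau,\eta\in(0,1)$. Suppose that we are given $\lfloor\tau N\rfloor$ independent copies of $y=\bB x+z$, where $x\sim\pP_X^{\otimes M}$ and $z\sim\cN(0,I_M)$ are independent and the unknown $\bB\in\R^{M\times M}$ has singular values in $[b,1/b]$. There is an algorithm, with running time of the form \eqref{time}, that returns at most $M$ vectors of norm at most $2/b$ with the following property. With probability $1-\oo(1)$, for all but $\oo(M)$ indices $\mu$, some returned vector $a$ satisfies
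\begin{equation*}
\min_{\sigma=\pm1}|\sigma\bB^\intercal a-e_\mu|\le\eta.
\end{equation*}
The error terms are uniform in $\bB$.
\end{theorem}

Each returned vector starts a run of rank-one AMP, which gives the following.

\begin{proposition}[Upper bound on the error]\label{upper}
Assume \ref{H1} and \ref{H2}, and fix $\lambda>1$ and $\varepsilon>0$. There is an algorithm, with running time of the form \eqref{time}, such that $\limsup\mathrm{MSE}(\widehat\bG)\le1-\qa(\lambda)^2+\varepsilon$ along every sequence with $M=\oo(N)$.
\end{proposition}

These two results are proved in \S\ref{s5.2} and \S\ref{s5.3}. Section \ref{s4} collects the standard tools that they and the lower bound require.

\section{Expanding polynomials of the Gram matrix in correlation coordinates}\label{s3}

Until the proof of Proposition \ref{comm}, constants depend only on $\pP_X$. Let $x,x'\sim\pP_X^{\otimes N}$ be independent, let $\E_a$ denote expectation over $x_a$ alone, and set $\varkappa:=\mathrm{Var}(x_1^2)^{1/2}$. To each edge $e=ab$ of the complete graph with loops on $[N]$, attach
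\begin{equation*}
\chi_{ab}(x):=x_ax_b\quad(a\ne b),\qquad \chi_{aa}(x):=(x_a^2-1)/\varkappa.
\end{equation*}
If $\varkappa=0$, which is the Rademacher case, we omit the loops. The $\chi_e$ are centered, orthonormal, and almost surely bounded by a constant $K_1$. For complex couplings $\theta=(\theta_e)$, define
\begin{equation*}
\cZ(\theta):=\E e^{\theta\cdot\chi(x)},\qquad p_\theta(x):=\frac{e^{\theta\cdot\chi(x)}}{\cZ(\theta)},\qquad\gamma_e(\theta):=\E[\chi_e(x)p_\theta(x)].
\end{equation*}
We view $\theta$ and $\gamma$ as symmetric matrices and use the norm
\begin{equation*}
\lVert\theta\rVert_+:=\lVert\theta^+\rVert,\qquad\theta^+_{ab}:=|\theta_{ab}|.
\end{equation*}

The two terms of Theorem \ref{gram} correspond to the functionals
\begin{equation}\label{functionals}
\Phi[p]:=\E\big[(x_i\partial_{x_i'}-x_i'\partial_{x_i})\big(x_i'x_j\,p(x)p(x')\big)\big]\quad\text{and}\quad\Phi[p]:=\E[x_1x_2x_3x_4\,p(x)].
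\end{equation}
We treat them together and call $\{i,j\}$ and $\{1,2,3,4\}$ their respective \textit{roots}. Let $\Theta$ be the off-diagonal part of $\theta$ and put $\Sigma:=\E[xx^\intercal p_\theta(x)]$. Differentiating shows that the first functional is
\begin{equation}\label{explicit}
\Phi[p_\theta]=\Sigma_{ij}+\Sigma_{ij}(\Theta\Sigma)_{ii}-\Sigma_{ii}(\Theta\Sigma)_{ij}.
\end{equation}

Monomials $\theta^\Gamma=\prod_e\theta_e^{\Gamma_e}$ are indexed by multigraphs $\Gamma$. We write $|\Gamma|=\sum_e\Gamma_e$ and $\Gamma!=\prod_e\Gamma_e!$. The degree $d_a$ of a vertex counts loops twice, and $V(\Gamma)$ is the set of vertices of positive degree.

\subsection{Analyticity of the change of variables}\label{s3.1}

\begin{lemma}[A domain of dimension-free radius]\label{analytic}
There are $r,C>0$ such that the inverse $\theta(\gamma)=\gamma+\mathrm O(\lVert\gamma\rVert_+^2)$ of $\theta\mapsto\gamma(\theta)$ is holomorphic on $\{\lVert\gamma\rVert_+<r\}$. On this ball, $\Phi(\gamma):=\Phi[p_{\theta(\gamma)}]$ is holomorphic and bounded by $C$.
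\end{lemma}

\begin{proof}
We use the vertex-removal induction familiar from cluster expansions \cite{GK}. Let $r_1:=1/(6K_1)$ and $\lVert\theta\rVert_+\le r_1$. For $V\subseteq[N]$, let $\theta_V$ retain only the edges inside $V$, and put $\cZ_V:=\cZ(\theta_V)$. Let $\phi$ depend on the coordinates in $R\subseteq V$. Expanding the exponential and separating the components that meet $R$ gives
\begin{equation}\label{polymer}
\E[\phi\,e^{\theta_V\cdot\chi}]=\sum_\Gamma\frac{\theta^\Gamma}{\Gamma!}\,\E[\phi\chi^\Gamma]\,\cZ_{V\setminus(R\cup V(\Gamma))},
\end{equation}
where $\Gamma$ runs over multigraphs on $V$ all of whose components meet $R$.

We claim that $\cZ_V\ne0$ and $|\cZ_V|\ge\frac12|\cZ_{V\setminus\{a\}}|$ for $a\in V$, and argue by induction on $|V|$. Take $\phi=1$ and $R=\{a\}$. By symmetry of $\pP_X$, a nonempty $\Gamma$ contributes only if all its degrees are even. It is then the edge multiset of a closed walk from $a$. If $|\Gamma|=n$, it has at most $n$ vertices other than $a$. The induction hypothesis therefore yields
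\begin{equation*}
\Big|\frac{\cZ_V}{\cZ_{V\setminus\{a\}}}-1\Big|\le\sum_{n\ge1}\big((2K_1\theta^+)^n\big)_{aa}\le\sum_{n\ge1}3^{-n}=\frac12,
\end{equation*}
which proves the claim.

Let $Q:=\sum_{n\ge1}(2K_1\theta^+)^n$, so that $\lVert Q\rVert\le1/2$, and take $V=[N]$ in \eqref{polymer}. For $\phi=\chi_{ab}$, a contributing graph is the edge multiset of a walk from $a$ to $b$, of some length $n\ge1$, and has at most $n+1$ vertices. Hence $|\gamma_{ab}|\le2K_1Q_{ab}$ and $\lVert\gamma(\theta)\rVert_+\le K_1$. In particular, \eqref{explicit} is bounded. For $\phi=x_1x_2x_3x_4$, the odd vertices are exactly the four roots. A contributing graph then splits into two walks that pair the roots, and has at most $n+2$ vertices. This gives $|\Phi[p_\theta]|\le3K^4$.

Finally, $\gamma(0)=0$, and the derivative of $\gamma$ at $0$ is the identity by orthonormality. Cauchy's estimates bound its second derivative by $16K_1/r_1^2$ on the ball of radius $r_1/2$. Thus $\theta\mapsto\theta-\gamma(\theta)$ is $\frac12$-Lipschitz on a closed ball whose radius $2r$ depends only on $K_1$. For $\lVert\gamma\rVert_+<r$, the iteration
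\begin{equation}\label{iteration}
\theta\longmapsto\gamma+\theta-\gamma(\theta),
\end{equation}
started at $0$, stays in this ball and converges uniformly. Its limit is the required holomorphic inverse.
\end{proof}

\subsection{Properties of the Taylor coefficients}\label{s3.2}

Write $\Phi(\gamma)=\sum_\Gamma\Phi_\Gamma\gamma^\Gamma$. Integrating out a Gaussian spin leaves a pairwise system, and such a system is determined by its own correlations. The next lemma applies this observation up to order $k$.

\begin{lemma}[No internal vertices of small degree]\label{support}
If $\Phi_\Gamma\ne0$, then $|\Gamma|\ge2$, every root has odd degree, and every other vertex has degree either $0$ or at least $k$.
\end{lemma}

\begin{proof}
The substitution $x_a\mapsto-x_a$ shows that $\theta\mapsto\gamma(\theta)$, and hence its inverse, commutes with changing the sign of all non-loop edges at $a$. If $a$ is a root, $\Phi$ changes sign under this operation, so roots have odd degree. The only monomial with fewer than two edges that this allows is $\gamma_{ij}$ in \eqref{explicit}. Its coefficient vanishes, because the linear part of \eqref{explicit} is that of $\gamma_{ij}-\theta_{ij}(\gamma)$.

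Now let $a$ not be a root. We work with power series in $\gamma$ whose coefficients are polynomials in $x$. Write $\equiv$ for congruence modulo the ideal generated by monomials with $d_a\ge k$. This relation is preserved by products, by substitution into power series, and by expectation and differentiation in $x$.

If all entries of $\gamma$ at $a$ vanish, then so do those of $\theta(\gamma)$, as one sees from \eqref{iteration}. Hence every monomial of $\theta_{ab}(\gamma)$ has $d_a\ge1$. By parity, every monomial of $\theta_{aa}(\gamma)$ has $d_a\ge2$. Put $h:=\sum_{b\ne a}\theta_{ab}x_b$ and $t:=\theta_{aa}/\varkappa$, with $t:=0$ if $\varkappa=0$. Since the moments of order less than $k$ are Gaussian,
\begin{equation*}
\E_ae^{hx_a+tx_a^2}=\sum_{u,v\ge0}\frac{h^ut^v}{u!\,v!}\E x_a^{u+2v}\equiv(1-2t)^{-1/2}\exp\Big(\frac{h^2}{2(1-2t)}\Big).
\end{equation*}
It follows that $\E_ap_{\theta(\gamma)}\equiv\widetilde p:=e^{q(x)}/\E e^{q(x)}$, where $q$ is a quadratic form in $(x_b)_{b\ne a}$ whose coefficients vanish at $\gamma=0$.

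If $\varkappa>0$, then $\widetilde p=p_{\theta'}$ for couplings $\theta'$ that vanish at $a$. If $\varkappa=0$, the same holds up to a factor $\exp(\sum_bs_b(x_b^2-1))$. This factor equals one on the support of the prior. Its product over $x$ and $x'$ is also annihilated by $x_i\partial_{x_i'}-x_i'\partial_{x_i}$. It therefore affects neither the correlations nor $\Phi$.

Let $\gamma^{(a)}$ be $\gamma$ with its entries at $a$ set to zero. Integrating the congruence against $\chi_e$, for $e$ not incident to $a$, gives $\gamma(\theta')\equiv\gamma^{(a)}$. Moreover, $\Phi[p]=\Phi[\E_ap]$ because $a$ is not a root. We conclude that
\begin{equation*}
\Phi(\gamma)=\Phi[\E_ap_{\theta(\gamma)}]\equiv\Phi[p_{\theta'}]=\Phi(\gamma(\theta'))\equiv\Phi(\gamma^{(a)}).
\end{equation*}
All monomials of the last series have $d_a=0$.
\end{proof}

\begin{lemma}[Size of the coefficients]\label{size}
For every $n\ge2$,
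\begin{equation*}
\sum_{|\Gamma|=n}\Gamma!\,\Phi_\Gamma^2\le(Cn)^n\max\{1,N/n\}^{2(n-1)/k}.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $\Gamma$ with $n$ edges. Give each of its edges the radius $r_{ab}:=r\Gamma_{ab}/(2\sqrt{d_ad_b})$, and give all other edges radius zero. Since $\sum_br_{ab}\sqrt{d_b}\le(r/2)\sqrt{d_a}$, the Schur test shows that the polydisc with these radii lies in $\{\lVert\gamma\rVert_+\le r/2\}$. Lemma \ref{analytic} and Cauchy's inequality give
\begin{equation*}
|\Phi_\Gamma|\le C^n\frac{\prod_ad_a^{d_a/2}}{\prod_e\Gamma_e^{\Gamma_e}},\qquad\text{hence}\qquad\Gamma!\,\Phi_\Gamma^2\le C^n\frac{\prod_ad_a!}{\Gamma!},
\end{equation*}
where we used $u!\le u^u\le e^uu!$.

Fix the degrees and attach $d_a$ labeled half-edges to each $a$. Of their $(2n-1)!!$ perfect matchings, exactly $\prod_ad_a!/(\Gamma!\,2^{\sum_a\Gamma_{aa}})$ produce $\Gamma$. Graphs with these degrees thus contribute at most $(Cn)^n$ in total.

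By Lemma \ref{support}, $V(\Gamma)$ consists of the roots and at most $v:=2(n-1)/k$ other vertices. With $t:=\min\{1,n/N\}$, the number of choices for these vertices is at most
\begin{equation*}
\sum_{u\le v}\binom Nu\le t^{-v}(1+t)^N\le e^nt^{-v}.
\end{equation*}
For each choice, there are at most $2^{2n}$ sequences of positive degrees with sum $2n$.
\end{proof}

\subsection{Approximate rotation invariance and the commutator}\label{s3.3}

\begin{proof}[\textbf{Proof of Theorem \ref{gram}}]
Let $D\le c_0D_*$ be the degree of $F$, with $c_0\le1/2$, so that $D\le M/2$. Put $T_e:=\sum_\mu\chi_e(\bX_\mu)$. If $\varkappa>0$, then $F$ is a polynomial of degree $D$ in $T$. If $\varkappa=0$, we first replace each $G_{aa}$ by $M$. This changes neither side of the claimed inequality, since $G_{aa}=M$ almost surely and $\cL_i^{12}G_{aa}=0$.

Define polynomials $A_\Gamma$ by
\begin{equation}\label{generating}
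\prod_{\mu=1}^Mp_{\theta(\gamma)}(\bX_\mu)=\frac{e^{\theta(\gamma)\cdot T}}{\cZ(\theta(\gamma))^M}=\sum_\Gamma A_\Gamma(T)\gamma^\Gamma.
\end{equation}
Each $A_\Gamma$ equals $T^\Gamma/\Gamma!$ plus terms of lower degree, so we may write $F=\sum_{|\Gamma|\le D}F_\Gamma A_\Gamma$. Substituting \eqref{generating} for $F$ in either expectation of the theorem gives the corresponding $\Phi(\gamma)$, because the unused columns integrate to one. Comparing Taylor coefficients shows that the expectation itself equals $\sum_{|\Gamma|\le D}F_\Gamma\Phi_\Gamma$.

Next, consider the products $\prod_{s=1}^n\chi_{e_s}(\bX_{\mu_s})$ with $\mu_1<\dots<\mu_n$ and $n\le D$. They form an orthonormal family. Exactly $M!/((M-n)!\,\Gamma!)\ge(M/2)^n/\Gamma!$ of them have edge multiset $\Gamma$. Each of these has inner product $\gamma^\Gamma$ with \eqref{generating}, and hence inner product $F_\Gamma$ with $F$. Bessel's inequality gives
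\begin{equation*}
\sum_{|\Gamma|\le D}\frac{(M/2)^{|\Gamma|}}{\Gamma!}F_\Gamma^2\le\lVert F\rVert_2^2.
\end{equation*}
By the Cauchy--Schwarz inequality and Lemmas \ref{support} and \ref{size},
\begin{equation*}
\Big|\sum_\Gamma F_\Gamma\Phi_\Gamma\Big|^2\le\lVert F\rVert_2^2\sum_{n=2}^D\frac{Cn}{M}\Big(\frac{Cn}{M}\max\{1,N/n\}^{2/k}\Big)^{n-1}.
\end{equation*}
The definition \eqref{Dstar} gives $D_*\le M$ and $D_*^{1-2/k}\le MN^{-2/k}$. As $k\ge4$, for $n\le D_*$ the bracket is at most $C(n/D_*)^{1-2/k}\le C\sqrt{n/D_*}$. Choose $c_0$ so that this is at most $1/2$ for $n\le D$. The sum is then at most $CM^{-1}D_*^{-1/2}\sum_{n\ge2}n^{3/2}2^{-n}$, which proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{comm}}]
Fix $i\ne j$ and let $F=f_{ij}$. For fixed $\bZ$, this is a polynomial in $\bG$ of degree at most $c_0D_*$. With $\mathcal D_{ij}:=\sum_\mu X_{j\mu}\,\partial/\partial X_{i\mu}$, we have
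\begin{equation}\label{sumL}
\sum_{\mu\ne\mu'}\cL_i^{\mu\mu'}(X_{i\mu'}X_{j\mu}F)=(M-1)G_{ij}F+G_{ij}\mathcal D_{ii}F-G_{ii}\mathcal D_{ij}F.
\end{equation}
For any $l$, the chain rule and Gaussian integration by parts give
\begin{equation*}
\E_{\bZ}\mathcal D_{il}F=\sqrt{\frac\lambda N}\sum_a(1+\delta_{ia})G_{al}\,\E_{\bZ}\frac{\partial F}{\partial Y_{ia}}=\sqrt{\frac\lambda N}\,\E_{\bZ}[(\bZ\bG)_{il}F].
\end{equation*}
The expectation of \eqref{sumL} is thus $\E[\Lambda_{ij}F]$, where
\begin{equation*}
\Lambda_{ij}:=(M-1)G_{ij}+\sqrt{\frac\lambda N}\big(G_{ij}(\bZ\bG)_{ii}-G_{ii}(\bZ\bG)_{ij}\big).
\end{equation*}
The columns are exchangeable, so Theorem \ref{gram}, applied conditionally on $\bZ$, gives $|\E[\Lambda_{ij}F]|\le CM^{3/2}D_*^{-1/4}\lVert F\rVert_2$. The same bound holds for $\Lambda_{ji}$.

The variables $G_{ab}-M\delta_{ab}$ have $L^4$ norm at most $C\sqrt M$. Conditioning on $\bX$ and using $M=\mathrm O(N)$, the entries of $\bZ\bG$ have $L^4$ norm at most $C\sqrt{NM}$. Therefore,
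\begin{equation*}
\Big\lVert\Lambda_{ij}-\Lambda_{ji}+M\sqrt{\lambda/N}\,[\bZ,\bG]_{ij}\Big\rVert_2\le CM\le CM^{3/2}D_*^{-1/4}.
\end{equation*}
Since $[\bA,\bS]=N^{-3/2}[\bZ,\bG]$, we obtain $|\E[[\bA,\bS]_{ij}f_{ij}]|\le CN^{-1}\sqrt MD_*^{-1/4}\lVert f_{ij}\rVert_2$. The commutator has zero diagonal, so summing over $i\ne j$ and applying the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Standard tools: Spectral measures and state evolution}\label{s4}

We use the following facts from \cite{Vershynin,AGZ,Tropp}.
\begin{enumerate}[label=(F\arabic*),ref=(F\arabic*)]
\item\label{F1} An $N\times M$ matrix with independent centered entries bounded by $K$ has norm at most $C(\sqrt N+\sqrt M+t)$ with probability at least $1-2e^{-t^2}$. The same holds for $\bZ$, and $\lVert\bW\rVert\to2$ in probability.
\item\label{F2} The sample covariance of $n$ i.i.d.\ centered, uniformly sub-Gaussian vectors in $\R^M$ is within $\oo(1)$ of their covariance in operator norm, in probability, when $M/n\to0$.
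\item\label{F3} (Matrix Bernstein inequality.) If $H_1,\dots,H_n$ are i.i.d.\ $d\times d$ matrices with $\lVert H_1\rVert\le R$ and $\lVert\E H_1H_1^*\rVert,\lVert\E H_1^*H_1\rVert\le v$, then
\begin{equation*}
\E\Big\lVert\frac1n\sum_sH_s-\E H_1\Big\rVert\le C\Big(\sqrt{\frac{v\ln(2d)}{n}}+\frac{R\ln(2d)}{n}\Big).
\end{equation*}
\item\label{F4} A centered Gaussian $M\times M$ matrix $T$ with $\E TT^\intercal=\E T^\intercal T=I_M$ satisfies $\E\lVert T\rVert\le\sqrt{2\ln(2M)}$.
\end{enumerate}

\subsection{The signal in the eigenbasis of the data}\label{s4.1}

Let $g(z)$ be the Cauchy transform of the semicircle law, and let $\pi_\lambda$ be the probability measure with Cauchy transform $g/(1-\sqrt\lambda g)$. It consists of a density on $[-2,2]$ and an atom of mass $(1-1/\lambda)_+$ at $\sqrt\lambda+1/\sqrt\lambda$. The next lemma is a simple form of the results of \cite{Huang}.

\begin{lemma}[Sublinear rank]\label{iso}
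Assume \ref{H1}, \ref{H2}, and $M=\oo(N)$, and let the SNR converge to $\lambda$. Put $\bU:=\bX/\sqrt N$. For every polynomial $p$,
\begin{equation}\label{isoeq}
\Big\lVert\bU^\intercal p(\bA)\bU-I_M\int p\,\de\pi_\lambda\Big\rVert\to0\quad\text{in probability}.
\end{equation}
If $\lambda>1$ and the columns of $\bV$ are the top $M$ orthonormal eigenvectors of $\bA$, then the singular values of $\bV^\intercal\bU$ lie in $[c,2]$ with probability $1-\oo(1)$, where $c=c(\lambda)>0$.
\end{lemma}

\begin{proof}
Condition on $\bU$ and on the spectrum of $\bW$, with $\lVert\bW\rVert\le3$. For a unit vector $u$, rotational invariance and concentration on the sphere show that $|u^\intercal\bW^lu-N^{-1}\Tr\bW^l|>t$ has probability at most $2e^{-c_lt^2N}$. Take a union bound over a $1/4$-net of $9^M$ unit vectors in the range of $\bU$. With \ref{F2}, this shows that $\bU^\intercal\bW^l\bU$ is within $\oo(1)$ of $I_M$ times the $l$th semicircle moment. Now $\bU^\intercal(z-\bA)^{-1}\bU=\widehat g(I_M-\sqrt\lambda\widehat g)^{-1}$, where $\widehat g:=\bU^\intercal(z-\bW)^{-1}\bU$. Comparing coefficients in $1/z$ gives \eqref{isoeq}.

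If $\lambda>1$, choose $\delta>0$ such that the atom lies above $2+2\delta$. Approximating its indicator gives a polynomial $p$ with $\int(x-2-2\delta)p(x)^2\,\de\pi_\lambda>0$. By \eqref{isoeq}, $\bU^\intercal p(\bA)(\bA-2-2\delta)p(\bA)\bU$ is positive definite with probability $1-\oo(1)$. Then $\bA$ has $M$ eigenvalues above $2+2\delta$. If also $\lVert\bW\rVert\le2+\delta$, every unit vector $v$ in the range of $\bV$ satisfies $\sqrt\lambda|\bU^\intercal v|^2=v^\intercal(\bA-\bW)v\ge\delta$. The upper bound follows from \ref{F2}.
\end{proof}

\begin{lemma}[The spectral error as an off-diagonal mass]\label{measure}
Under \ref{H1}--\ref{H3}, there is a finite, compactly supported, positive measure $\nu_\alpha$ on $\R^2$ such that for all integers $u,v\ge0$,
\begin{equation}\label{moments}
\frac1M\E\Tr(\bS\bA^u\bS\bA^v)\longrightarrow\int x^uy^v\,\de\nu_\alpha(x,y).
\end{equation}
It satisfies $\nu_\alpha(\{x\ne y\})=\Esp(\alpha,\lambda)$. Moreover, $\liminf_{\alpha\downarrow0}\Esp(\alpha,\lambda)\ge\Esp(0,\lambda)$.
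\end{lemma}

\begin{proof}
For $\alpha=0$, the trace equals $\Tr(\bU^\intercal\bA^u\bU\,\bU^\intercal\bA^v\bU)$. Lemma \ref{iso}, with uniform integrability from \ref{F1}, gives $\nu_0=\pi_\lambda\otimes\pi_\lambda$. Its diagonal has mass $(1-1/\lambda)_+^2$. The case $\alpha>0$ is a computation in free probability, given in Appendix \ref{appA}.

Let $\alpha_n\downarrow0$. Choose $N_n\ge n$ so large that, at rank $\lceil\alpha_nN_n\rceil$, the two sides of \eqref{moments} differ by at most $1/n$ for $u,v\le n$. These ranks are sublinear, so the moments of $\nu_{\alpha_n}$ converge to those of $\nu_0$. Hence $\nu_{\alpha_n}\to\nu_0$ weakly. The last claim follows because $\{x\ne y\}$ is open.
\end{proof}

\begin{remark}[Attainment]\label{attained}
If $M=\oo(N)$ and $\bP$ is a random orthogonal projection of rank at most $M$, then expanding the square gives, for $q\in[0,1]$,
\begin{equation}\label{projector}
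\mathrm{MSE}(qN\bP)\le1+q^2-\frac{2q}{NM}\sum_{\mu=1}^M\E|\bP\bX_\mu|^2+\oo(1).
\end{equation}
At most $M$ eigenvalues of $\bA$ exceed $\lVert\bW\rVert$. So by \eqref{isoeq}, $\bP=\bV\bV^\intercal$ and $q=(1-1/\lambda)_+$ attain $\Esp(0,\lambda)$. For $\alpha>0$, see the end of Appendix \ref{appA}.
\end{remark}

\begin{lemma}[Multiplication by the data]\label{multiply}
Assume \ref{H1}--\ref{H3} and fix $l\ge1$. Every matrix $f$ of polynomials of degree at most $M$ in $\bY$ satisfies $\E[(1+\lVert\bA\rVert)^{l}\lVert f\rVert_{\mathrm F}^2]\le C_l\lVert f\rVert_2^2$.
\end{lemma}

\begin{proof}
Condition on all $|X_{i\mu}|$. The entries of $f$ become polynomials of degree at most $2M$ in independent uniform signs and Gaussians. Let $q:=2N/(N-1)$. By hypercontractivity \cite{ODonnell} and Minkowski's inequality, the conditional $L^q$ norm of $\lVert f\rVert_{\mathrm F}$ is at most $(q-1)^M\le C$ times its conditional $L^2$ norm. By \ref{F1}, the conditional $L^N$ norm of $(1+\lVert\bA\rVert)^l$ is at most $C_l$. Apply H\"older's inequality and average.
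\end{proof}

\subsection{Rank-one state evolution}\label{s4.2}

Given $s_0>0$, a matrix $\bA$, and $h^0\in\R^N$, AMP at SNR $\lambda$ is the recursion
\begin{equation}\label{amp}
\widehat x^{\,t}=g_{s_t}(h^t),\qquad h^{t+1}=\sqrt\lambda\bA\widehat x^{\,t}-\lambda(1-\psi(s_t))\widehat x^{\,t-1},\qquad s_{t+1}=\lambda\psi(s_t),
\end{equation}
with $\widehat x^{\,-1}=0$. The functions $g_s$ act entrywise. They are odd, bounded by $K$, and $K^2$-Lipschitz. We use the following case of state evolution \cite{BM}, \cite[Thrm.~3.1]{FVRS}, with the Onsager coefficient replaced by its limit. If $M=1$ and $h^0=s_0\bX_1+\sqrt{s_0}z$ for an independent $z\sim\cN(0,I_N)$, then for every fixed $t$,
\begin{equation}\label{se}
N^{-1}\bX_1^\intercal\widehat x^{\,t}\to\psi(s_t),\qquad N^{-1}|\widehat x^{\,t}|^2\to\psi(s_t)\qquad\text{in probability}.
\end{equation}

\begin{lemma}[Properties of $\qa$]\label{fixed}
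Assume \ref{H2} and $\lambda>1$. Then $\qa(\lambda)$ exists and exceeds $1-1/\lambda$. Moreover, $\liminf_{\lambda'\to\lambda}\qa(\lambda')\ge\qa(\lambda)$, and $\lim_t\psi(s_t)\ge\qa(\lambda)$ for every $s_0>0$.
\end{lemma}

\begin{proof}
The function $1-\psi$ is the MMSE of the scalar Gaussian channel, so $\psi$ is continuous, nondecreasing, and at most $1$. The posterior mean is bounded and the best linear estimator is not, so $\psi(s)>s/(1+s)$ for $s>0$. Thus $\psi(\lambda q)>q$ on $(0,1-1/\lambda]$, which gives the first claim. Every limit point of $\qa(\lambda')$ is a positive fixed point at $\lambda$, which gives the second. Finally, $(s_t)$ is monotone and bounded, and it increases whenever $0<s_t<\lambda\qa(\lambda)$. Its limit is therefore at least $\lambda\qa(\lambda)$.
\end{proof}

\section{The two sides of the tradeoff}\label{s5}

\subsection{Lower bound on the error of polynomials}\label{s5.1}

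Subtracting suitable commutators from $\bS$ removes all of its mass away from the diagonal of $\nu_\alpha$. By Proposition \ref{comm}, a low-degree polynomial does not notice this change.

\begin{proof}[\textbf{Proof of Theorem \ref{main}(i)}]
Let $c:=c_0/2$ and let $f=\widehat\bG/N$ have degree at most $cD_*$. Fix a real polynomial $\varphi(x,y)=\sum\varphi_{uv}x^uy^v$. The map $\mathcal Kf:=\sum\varphi_{uv}\bA^uf\bA^v$ is self-adjoint for the Frobenius inner product. For large $N$, the degree of $\mathcal Kf$ is at most $c_0D_*$. Proposition \ref{comm} and Lemma \ref{multiply} give
\begin{equation*}
|\E\langle\mathcal K[\bA,\bS],f\rangle|=|\E\langle[\bA,\bS],\mathcal Kf\rangle|\le C_\varphi\sqrt MD_*^{-1/4}\lVert f\rVert_2.
\end{equation*}
Consequently, $\E\langle\bS,f\rangle\le\beta_N\sqrt M\lVert f\rVert_2$, where
\begin{equation*}
\beta_N:=M^{-1/2}\lVert\bS-\mathcal K[\bA,\bS]\rVert_2+C_\varphi D_*^{-1/4}.
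\end{equation*}
Completing the square in $\lVert f\rVert_2$ yields $\mathrm{MSE}(\widehat\bG)\ge M^{-1}\lVert\bS\rVert_2^2-\beta_N^2$. This bound does not depend on $f$, so \eqref{moments} gives
\begin{equation*}
\liminf_{N\to\infty}\mathrm{MMSE}^{\le cD_*}\ge\nu_\alpha(\R^2)-\int\big(1-(x-y)\varphi(x,y)\big)^2\,\de\nu_\alpha.
\end{equation*}
Polynomials are dense in $L^2((x-y)^2\nu_\alpha)$, and this space contains $1/(x-y)$. The infimum of the integral over $\varphi$ is therefore $\nu_\alpha(\{x=y\})$. Lemma \ref{measure} concludes the proof.
\end{proof}

\subsection{Unmixing with a truncated Kikuchi matrix}\label{s5.2}

We work in the setting of Theorem \ref{ica}. Constants may now depend on $b$ and $\tau$.

From half of the samples, form the sample covariance $\widehat\Sigma$ and put $\Xi:=(\widehat\Sigma-I_M)^{-1/2}$. If this is undefined or has norm above $2/b$, the algorithm returns nothing. By \ref{F2}, with probability $1-\oo(1)$ this does not happen and $\widetilde\bB:=\Xi\bB$ is within $\oo(1)$ of an orthogonal matrix. We condition on such an outcome. Denote the columns of this orthogonal matrix by $u_1,\dots,u_M$, and define the projections
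\begin{equation*}
J_p:=\sum_{\mu=1}^M(u_\mu u_\mu^\intercal)^{\otimes p}.
\end{equation*}

To isolate the $k$th cumulant, we use Good's device \cite{Good}. Let $\omega:=e^{2\pi\mathrm i/k}$, and choose $\varsigma\in\CC$ with $\varsigma^kk\kappa_k=1$. Split the remaining samples into groups $y_1,\dots,y_k$, and from each group form
\begin{equation*}
w:=\varsigma\sum_{s=1}^k\omega^s\,\Xi y_s.
\end{equation*}
We keep two independent batches of $n=\Theta(N)$ such vectors.

\begin{lemma}[Moments of $w$]\label{wmoments}
We have $\E w^{\otimes k}=\sum_\mu(\widetilde\bB e_\mu)^{\otimes k}$, and $\lVert\E(ww^*)^{\otimes p}\rVert\le C$ for $p<k$. For a suitable constant $C_1$, the event $\mathcal G:=\{M/C_1\le|w|^2\le C_1M\}$ has probability at least $1-2e^{-cM}$.
\end{lemma}

\begin{proof}
Write $w=(\widetilde\bB,\Xi)\xi$, where $\xi\in\CC^{2M}$ has independent coordinates, the first $M$ coming from the signal and the rest from the noise. A cyclic shift of the group shows that each coordinate has a law invariant under multiplication by $\omega$. Hence $\E\xi_l^u\overline{\xi_l}^{\,v}=0$ unless $k$ divides $u-v$. In particular, $\E\xi_l^k$ equals the $k$th cumulant of $\xi_l$, which is $1$ for a signal coordinate and $0$ for a noise coordinate. This proves the first claim. Distinct monomials of degree $p<k$ in $\xi$ are orthogonal and have bounded norms, which proves the second. Finally, $|w|^2$ is a quadratic form in independent real sub-Gaussian variables, with bounded operator norm, rank at most $2M$, and mean of order $M$. The Hanson--Wright inequality \cite{Vershynin} gives the third claim.
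\end{proof}

Set $m:=k/2$ and $L:=k+\lceil D_*\ln^2N\rceil$. Let $\cH$ be the symmetric subspace of $(\CC^M)^{\otimes L}$, and let $H$ be the compression of $J_m\otimes I$ to $\cH$. With $P_w:=ww^*/|w|^2$, define maps from $\cH$ to $(\CC^M)^{\otimes(L-m)}$ by
\begin{equation*}
R_w^0:=(w^*)^{\otimes m}\otimes I,\qquad R_w:=(w^*)^{\otimes m}\otimes(I-P_w)^{\otimes(L-m)}.
\end{equation*}
The natural estimate of $H$ is an average of the matrices $(R^0_w)^*R^0_{\bar w}$. Their norm is of order $M^m$, which is too large for $n$ samples. We instead let $\widehat H$ be the average of $H_w:=\mathbf 1_{\mathcal G}R_w^*R_{\bar w}$ over the first batch.

\begin{lemma}[Concentration of the truncated matrix]\label{kikuchi}
If $L\ln N<M$, then $\lVert\widehat H-H\rVert\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\Psi\in\cH$ be a unit vector. All bounds below also hold with $\bar w$ in place of $w$.

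\textit{Step 1: Bias.} Since $m+1<k$, Lemma \ref{wmoments} applies with $p=m$ and $p=m+1$. It gives
\begin{equation}\label{Rsecond}
\E|R_w\Psi|^2\le\E|R_w^0\Psi|^2\le C.
\end{equation}
The projection $I-(I-P_w)^{\otimes(L-m)}$ is at most the sum of the $L-m$ copies of $P_w$ acting on single factors. By symmetry of $\Psi$,
\begin{equation*}
\E\,\mathbf 1_{\mathcal G}|(R_w^0-R_w)\Psi|^2\le\frac{C_1L}{M}\,\E\big|((w^*)^{\otimes(m+1)}\otimes I)\Psi\big|^2\le\frac{CL}{M}.
\end{equation*}
These bounds and the Cauchy--Schwarz inequality show that
\begin{equation*}
\lVert\E H_w-\E(R_w^0)^*R_{\bar w}^0\rVert\le C\sqrt{L/M}+\E[|w|^k\mathbf 1_{\mathcal G^c}]=\oo(1).
\end{equation*}
By Lemma \ref{wmoments}, $\E(R_w^0)^*R^0_{\bar w}$ is the compression of
\begin{equation*}
\Big(\widetilde\bB^{\otimes m}\sum_\mu(e_\mu e_\mu^\intercal)^{\otimes m}(\widetilde\bB^{\otimes m})^\intercal\Big)\otimes I.
\end{equation*}
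The sum in the middle is a projection, so this compression is within $\oo(1)$ of $H$.

\textit{Step 2: Fluctuations.} Permuting the factors of $P_w^{\otimes m}\otimes(I-P_w)^{\otimes(L-m)}$ produces $\binom Lm$ mutually orthogonal projections. They all have the same expectation in the symmetric vector $\Psi$. Thus, on $\mathcal G$,
\begin{equation*}
\lVert R_w\rVert^2\le|w|^{2m}\binom Lm^{-1}\le R:=C(M/L)^m.
\end{equation*}
With \eqref{Rsecond}, this gives $\lVert H_w\rVert\le R$ and $\lVert\E H_wH_w^*\rVert,\lVert\E H_w^*H_w\rVert\le CR$. We have $\dim\cH\le N^L$ and $D_*^{m-1}=M^m/N$, so
\begin{equation*}
\frac{R\ln(2\dim\cH)}{n}\le C\Big(\frac{D_*}{L}\Big)^{m-1}\ln N\le\frac{C}{\ln N}.
\end{equation*}
Now \ref{F3} shows that $\E\lVert\widehat H-\E H_w\rVert\to0$.
\end{proof}

\begin{lemma}[A list of candidates]\label{list}
Fix $\delta\in(0,1)$. In time of the form \eqref{time}, and without using the second batch, one can compute a list of $e^{\oo(N)}$ real unit vectors with the following property. With probability $1-\oo(1)$, for all but $\oo(M)$ indices $\mu$, it contains a vector within $\delta$ of $\pm u_\mu$.
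\end{lemma}

\begin{proof}
If $L\ln N\ge M$, take a $\delta$-net of the sphere with $(C/\delta)^M$ points, obtained by normalizing the points of a cubic lattice in a ball. Otherwise, we proceed as follows, in time $N^{\mathrm O(L)}$. Both running times have the form \eqref{time}.

Replace $\widehat H$ by its real symmetric part, which is no farther from $H$. Maximize $\Tr\varrho\widehat H$ over real positive semidefinite $\varrho$ supported on $\cH$ whose partial trace onto the first factor is $I_M/M$. This is a semidefinite program. The matrix $J_L/M$ is feasible and has $\Tr(J_LH)/M=1$. By Lemma \ref{kikuchi}, with probability $1-\oo(1)$ the computed $\varrho$ satisfies
\begin{equation*}
\Tr\varrho(J_2\otimes I)\ge\Tr\varrho(J_m\otimes I)\ge1-\oo(1).
\end{equation*}
Now $J_3$ is the product of two commuting copies of $J_2$, on the factors $(1,2)$ and $(2,3)$. By symmetry, $\epsilon_N:=1-\Tr\varrho(J_3\otimes I)=\oo(1)$.

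Regard $\varrho^{1/2}$ as a unit vector $\Psi\in\R^M\otimes\R^M\otimes\mathcal R$, where $\mathcal R:=(\R^M)^{\otimes(2L-2)}$. We may write
\begin{equation*}
(J_3\otimes I)\Psi=\sum_\mu c_\mu\,u_\mu\otimes u_\mu\otimes r_\mu,\qquad c_\mu\ge0.
\end{equation*}
The unit vectors $r_\mu$ are orthogonal, since the first factor of $r_\mu$ is $u_\mu$. The constraint on $\varrho$ gives $c_\mu^2\le1/M$, and $\sum_\mu c_\mu^2=1-\epsilon_N$. Therefore, $\sum_\mu(M^{-1/2}-c_\mu)^2\le\sum_\mu(M^{-1}-c_\mu^2)=\epsilon_N$, and
\begin{equation*}
\Big|\sqrt M\,\Psi-\sum_\mu u_\mu\otimes u_\mu\otimes r_\mu\Big|^2\le2\epsilon_NM.
\end{equation*}
For $\zeta\in\mathcal R$, let $T(\zeta)$ be the $M\times M$ matrix obtained by contracting $\sqrt M\,\Psi$ with $\zeta$. Bessel's inequality gives $\sum_\mu\lVert T(r_\mu)-u_\mu u_\mu^\intercal\rVert_{\mathrm F}^2\le2\epsilon_NM$. Hence $\lVert T(r_\mu)-u_\mu u_\mu^\intercal\rVert\le\delta^2/8$ for all but $\oo(M)$ indices. Fix one of them.

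We now round as in \cite{MSS,SS}. Let $\zeta$ be standard Gaussian. The constraint on $\varrho$ gives $\E T(\zeta)T(\zeta)^\intercal=\E T(\zeta)^\intercal T(\zeta)=I_M$. Write $\zeta=\zeta_\mu r_\mu+\zeta^\perp$ with $\zeta^\perp\perp r_\mu$. By Jensen's inequality, \ref{F4}, and Markov's inequality, $\lVert T(\zeta^\perp)\rVert\le2\sqrt{2\ln(2M)}$ with probability at least $1/2$. The independent event $\zeta_\mu\ge16\delta^{-2}\sqrt{2\ln(2M)}$ has probability at least $2M^{-C_\delta}$. When both occur,
\begin{equation*}
\lVert T(\zeta)/\zeta_\mu-u_\mu u_\mu^\intercal\rVert\le\delta^2/4.
\end{equation*}
A top left singular vector $v$ of $T(\zeta)$ then has $|v^\intercal u_\mu|\ge1-\delta^2/2$, so it lies within $\delta$ of $\pm u_\mu$. List these vectors for $\lceil M^{C_\delta+1}\rceil$ independent draws of $\zeta$. The index $\mu$ is missed with probability at most $e^{-M}$. Since $M>\ln N$, a union bound concludes the proof.
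\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ica}}]
Take the list $\mathcal V$ of Lemma \ref{list}, for a small $\delta$. Uniformly over unit vectors $v$, the variable $\operatorname{Re}(v^\intercal w)^k$ has bounded variance and mean $\sum_\mu(v^\intercal u_\mu)^k+\oo(1)$. Split the second batch into $\lceil8\ln(N|\mathcal V|)\rceil=\oo(N)$ blocks, and estimate this mean by the median of the block averages. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/N$ all $|\mathcal V|$ estimates have error $\oo(1)$.

Retain the vectors whose estimate is at least $1-k\delta^2$. A vector within $\delta$ of $\pm u_\mu$ has $(v^\intercal u_\mu)^k\ge1-k\delta^2/2$, so it is retained. Conversely, a retained vector satisfies
\begin{equation*}
\max_\mu(v^\intercal u_\mu)^2\ge\sum_\mu(v^\intercal u_\mu)^k\ge1-2k\delta^2,
\end{equation*}
so it lies within $2\sqrt k\delta$ of some $\pm u_\mu$. Greedily select up to $M$ retained vectors whose pairwise inner products are at most $1/2$ in absolute value. For small $\delta$, this keeps exactly one vector for each represented index.

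Return $a=\Xi v$ for each selected $v$. Then $|a|\le2/b$, and $\bB^\intercal a=\widetilde\bB^\intercal v$ is within $2\sqrt k\delta+\oo(1)$ of $\pm e_\mu$. It remains to take $3\sqrt k\delta\le\eta$.
\end{proof}

\subsection{From the basis to the rank-one error}\label{s5.3}

\begin{proof}[\textbf{Proof of Proposition \ref{upper}}]
Put $q:=\qa(\lambda)$. It suffices to prove the bound with $6\varepsilon$ in place of $\varepsilon$, for $\varepsilon<q/3$. By Lemma \ref{fixed}, we may choose $\tau\in(0,1)$ such that $(1-\tau)^2\lambda>1$ and $\lambda':=(1-\tau)\lambda$ satisfies $\qa(\lambda')\ge q-\varepsilon$. Draw an independent copy $\widetilde\bZ$ of $\bZ$, and set
\begin{equation*}
\bY':=\sqrt{1-\tau}\,\bY+\sqrt\tau\,\widetilde\bZ,\qquad\bY'':=\sqrt\tau\,\bY-\sqrt{1-\tau}\,\widetilde\bZ.
\end{equation*}
These are observations of the form \eqref{model}, with SNRs $\lambda'$ and $\tau\lambda$ and independent noises $\bZ'$ and $\bZ''$.

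\textit{Step 1: Reduction to unmixing.} Let $I$ consist of the first $N-\lfloor\tau N\rfloor$ rows, and let $\bV$ contain the top $M$ eigenvectors of $\bY'_{II}$. Put $\bB:=\sqrt{\lambda'/N}\,\bV^\intercal\bX_I$. Conditionally on $(\bX_I,\bZ'_{II})$, the vectors $\bV^\intercal\bY'_{Ii}$ with $i\notin I$ are independent copies of $\bB x+z$. The SNR of $\bY'_{II}$ tends to $(1-\tau)^2\lambda>1$. By Lemma \ref{iso}, the singular values of $\bB$ lie in $[b,1/b]$ with probability $1-\oo(1)$, for some $b=b(\lambda,\tau)$. Run the algorithm of Theorem \ref{ica}, with $\eta$ to be chosen below. Let $\mathcal F$ be generated by $\bX$, $\bZ'$, and the internal randomness of that algorithm.

\textit{Step 2: Initialization.} For each returned $a$, let $v\in\R^N$ be $\bV a$ padded with zeros. Then
\begin{equation*}
\bY''v=\sqrt{\tau/(1-\tau)}\,\bX\bB^\intercal a+\bZ''v.
\end{equation*}
Given $\mathcal F$, the last term is centered Gaussian with covariance $|v|^2I_N+vv^\intercal\preceq8b^{-2}I_N$. Add independent Gaussian noise to make the covariance exactly $8b^{-2}I_N$, and rescale. This produces
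\begin{equation*}
h^0=s_0\bX\bB^\intercal a+\sqrt{s_0}\,z,\qquad s_0:=\frac{\tau b^2}{8(1-\tau)},
\end{equation*}
where $z$ is standard Gaussian given $\mathcal F$. By Lemma \ref{fixed}, there is $t$ such that the recursion \eqref{amp} at SNR $\lambda'$ has $\psi(s_t)\ge q-2\varepsilon$. Neither $s_0$ nor $t$ depends on $\eta$. Run \eqref{amp} for $t$ steps from each $h^0$, with the matrix $\bA':=\bY'/\sqrt N$. Let $\bP$ project onto the span of the resulting vectors $\widehat x^{\,t}$, and output $\widehat\bG:=qN\bP$.

\textit{Step 3: Comparison with rank one.} Fix $\mu$. Let $\Omega_\mu\in\mathcal F$ be the event that $|\sigma\bB^\intercal a-e_\mu|\le\eta$ for some returned $a$ and some sign $\sigma$. On $\Omega_\mu$, take the first such pair and let $z_\mu:=\sigma z$, where $z$ is the noise of its run. Off $\Omega_\mu$, let $z_\mu$ be a fresh standard Gaussian vector. Then $z_\mu$ is standard Gaussian and independent of $\mathcal F$.

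Let $\widetilde h^l,\widetilde x^{\,l}$ be the iterates of \eqref{amp} started from $s_0\bX_\mu+\sqrt{s_0}z_\mu$, with the matrix $\sqrt{\lambda'}\bX_\mu\bX_\mu^\intercal/N+\bZ'/\sqrt N$. They satisfy \eqref{se}. They are also independent of the matrix $\bX_{-\mu}$ of the other columns, so
\begin{equation}\label{others}
\E|\bX_{-\mu}^\intercal\widetilde x^{\,l}|^2\le K^2NM.
\end{equation}
Work on $\Omega_\mu$ and on the event $\{\lVert\bX\rVert\le2\sqrt N,\ \lVert\bZ'\rVert\le3\sqrt N\}$, whose probability tends to one. Put $\Delta_l:=|\sigma h^l-\widetilde h^l|$ and $\Delta_{-1}:=0$. Since the $g_s$ are odd and Lipschitz,
\begin{equation*}
\Delta_0\le2s_0\eta\sqrt N,\qquad\Delta_{l+1}\le C\big(\Delta_l+\Delta_{l-1}+N^{-1/2}|\bX_{-\mu}^\intercal\widetilde x^{\,l}|\big).
\end{equation*}
By \eqref{others} and $M=\oo(N)$, it follows that $|\sigma\widehat x^{\,t}-\widetilde x^{\,t}|\le C_t\eta\sqrt N$ outside an event of probability $\oo(1)$, uniformly in $\mu$. For small $\eta$, \eqref{se} then shows that on $\Omega_\mu$, again outside an event of probability $\oo(1)$,
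\begin{equation*}
|\bP\bX_\mu|^2\ge\frac{(\bX_\mu^\intercal\widehat x^{\,t})^2}{|\widehat x^{\,t}|^2}\ge(q-3\varepsilon)N.
\end{equation*}
Theorem \ref{ica} gives $M^{-1}\sum_\mu\pP(\Omega_\mu)\to1$. Inserting these bounds into \eqref{projector} yields $\limsup\mathrm{MSE}(\widehat\bG)\le1-q^2+6\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{s5.4}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Part (i) was proved in \S\ref{s5.1}, and part (iii) follows from Lemmas \ref{measure} and \ref{fixed}. For part (ii), take the algorithm of Proposition \ref{upper} with accuracy $\varepsilon/2$. It is defined, and obeys \eqref{time}, whenever $N$ is large and $M/N$ is small. Suppose that no suitable $\alpha_0$ exists. Then for every large $n$ there is a pair with $N\ge n$ and $M/N\le1/n$ on which its error exceeds $1-\qa(\lambda)^2+\varepsilon$. These pairs form a sequence with $M=\oo(N)$, contradicting Proposition \ref{upper}.
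\end{proof}

\appendix

\section{The spectral error at extensive rank}\label{appA}

We prove the case $\alpha>0$ of Lemma \ref{measure}. By the Marchenko--Pastur theorem and asymptotic freeness \cite{AGZ}, the expected normalized traces of polynomials in $(\bS,\bW)$ converge to those of a free pair $(s,w)$ of bounded elements, with $w$ standard semicircular. Denote the limiting trace by $\tr$ and put $a:=\sqrt\lambda s+w$. The law of $a$ has a bounded, compactly supported density $\rho$ \cite{Biane}.

Left and right multiplication by $a$ are commuting bounded self-adjoint operators. Let $\alpha\nu_\alpha$ and $\nu'$ be their joint spectral measures at the vectors $s$ and $w$. Then \eqref{moments} holds. Since $\sqrt\lambda[a,s]=-[a,w]$, the measures $\alpha\lambda\nu_\alpha$ and $\nu'$ agree on $\{x\ne y\}$. It remains to compute $\nu'$ there.

Let
\begin{equation*}
\xi_\delta(x):=2\int_{|x-y|>\delta}\frac{\rho(y)}{x-y}\,\de y.
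\end{equation*}
As $\delta\downarrow0$, these truncated Hilbert transforms converge in $L^2(\R)$ to a function $\xi$, and $\int\xi^2\rho=\frac{4\pi^2}{3}\int\rho^3$ \cite{Voiculescu}. Free integration by parts states that $\tr(wP)=(\tr\otimes\tr)(\partial_wP)$ for polynomials $P(s,w)$, where $\partial_w$ is the free difference quotient \cite{Voiculescu}. For a polynomial $p$, it gives
\begin{equation}\label{conjugate}
\tr(wp(a))=\iint\frac{p(x)-p(y)}{x-y}\rho(x)\rho(y)\,\de x\,\de y=\int p\,\xi\rho.
\end{equation}
Applying it to $P=p(a)wq(a)$ and using \eqref{conjugate} gives
\begin{multline*}
\int p(x)q(y)\,\de\nu'=\iint\Big[p(x)q(y)+\frac{p(x)-p(y)}{x-y}\,\xi(y)q(y)\\
+p(x)\xi(x)\,\frac{q(x)-q(y)}{x-y}\Big]\rho(x)\rho(y)\,\de x\,\de y.
\end{multline*}
Both sides are continuous in the $C^1$ norms of $p$ and $q$, so the identity extends to $C^1$ functions. Taking functions with disjoint supports shows that, off the diagonal,
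\begin{equation*}
\de\nu'=\Big(1-\frac{\xi(x)-\xi(y)}{x-y}\Big)\rho(x)\rho(y)\,\de x\,\de y.
\end{equation*}
Therefore,
\begin{equation*}
\nu'(\{|x-y|>\delta\})=\iint_{|x-y|>\delta}\rho(x)\rho(y)\,\de x\,\de y-\int\xi\,\xi_\delta\,\rho\ \longrightarrow\ 1-\int\xi^2\rho
\end{equation*}
as $\delta\downarrow0$. Dividing by $\alpha\lambda$ gives \eqref{Esp}.

Finally, by \eqref{conjugate}, the estimator $N\lambda^{-1/2}(\bA-p(\bA))$ has limiting error
\begin{equation*}
\frac{1}{\alpha\lambda}\tr\big((w-p(a))^2\big)=\Esp(\alpha,\lambda)+\frac{1}{\alpha\lambda}\int(p-\xi)^2\rho.
\end{equation*}
The last term can be made arbitrarily small. So for $\alpha>0$, under \ref{H1}--\ref{H3}, we have $\mathrm{MMSE}^{\le D}\to\Esp(\alpha,\lambda)$ whenever $D\to\infty$ and $D\le cD_*$.

\end{document}
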